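# Minimal Stage Checkpoints for Adjoint Explicit Runge–Kutta Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checkpointing algorithms for the discrete adjoint of an $\ell$-stage scheme, such as CAMS, pay $\ell$ vectors of storage for each step that is reversed without recomputation. We determine the least possible price for every explicit Runge–Kutta scheme. We work in fixed-point arithmetic with a black-box right-hand side whose transposed Jacobian products also return its value, as they do in reverse-mode automatic differentiation. The price is an integer $\kappa$ obtained from the tableau by Gaussian elimination. Storing $\kappa$ stages, and a bounded number of bits per component of the others, reproduces all stages bit for bit. Conversely, no encoding does better among offline schedules that recompute whole steps. For every memory budget, the optimal number of recomputations is that of the CAMS problem with $\ell$ replaced by $\kappa$, up to $O(\ell)$ vectors and a relative change of budget that vanishes for large systems and long words. A generic tableau has $\kappa=\lceil \ell/2\rceil$, the classical fourth-order scheme has $\kappa=2$, and first-order Runge–Kutta–Chebyshev schemes have $\kappa=1$ for any number of stages.

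**Keywords:** checkpointing, discrete adjoint, Runge–Kutta schemes, lower bounds, reversible computation.

## 1 Introduction

Discrete adjoints supply the gradients used in PDE-constrained optimization, data assimilation and the training of neural differential equations. Consider a system $\dot u=f(u)$, $u\in\mathbb R^N$, advanced through $m$ steps of an explicit $\ell$-stage Runge–Kutta (RK) scheme
$$
U_i=u_n+\sum_{j<i}a_{ij}K_j,\qquad K_i=hf(U_i),\qquad u_{n+1}=u_n+\sum_{j=1}^{\ell}b_jK_j. \tag{1}
$$
We call the $U_i$ *stages* and the $K_i$ *slopes*. The gradient of a functional $\psi(u_m)$ is obtained from $\lambda_m=\nabla\psi(u_m)$ by
$$
\theta_i=hf_u(U_i)^T\Big(b_i\lambda_{n+1}+\sum_{j>i}a_{ji}\theta_j\Big),\quad i=\ell,\dots,1,\qquad \lambda_n=\lambda_{n+1}+\sum_i\theta_i. \tag{2}
$$
This recursion consumes the stages in reverse order, so they must be stored or computed again.

Griewank and Walther [7] found the optimal schedule when only solutions are stored. Zhang and Constantinescu [19] also allowed the stages of a step to be stored, which takes $\ell$ vectors and saves a recomputation. Their dynamic programs, CAMS-GEN and CAMS-SA, choose between the two kinds of checkpoint. Gruslys et al. [8] and Beaumont et al. [1] studied similar choices for neural networks, and Maddison [12] treated the case in which both kinds have the same size. In these works the size of the data needed to reverse a step is an input. We ask how small it can be.

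The question has a nontrivial answer because of the way (2) is often evaluated. Reverse-mode automatic differentiation computes $f_u(U_i)^Tw$ by first evaluating $f(U_i)$. A backward step therefore regenerates the slopes, from last to first, at no additional cost. Since (1) is linear in stages and slopes, a regenerated slope can reveal an earlier stage.

Reversible networks [6] and algebraically reversible solvers [13] use this effect, but they are designed for it. We take the RK scheme as given. Exact reversal in finite precision is known for leapfrog schemes [10], and for momentum iterations if a few low-order bits are kept [11]. We borrow both devices. The linear algebra below is a form of triangular minimal rank completion [17]. Our lower bound adapts the idea of Dwork, Naor and Wee [5] of inferring stored items from an algorithm's future calls. To our knowledge, the minimal checkpoint of a given explicit scheme has not been determined before.

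We obtain the following results in the fixed-point, black-box model of Section 2, in which backward steps return the slopes.

1. We define an invariant $\kappa$ of the tableau and construct checkpoints of $\kappa$ vectors plus $O(1)$ bits per component. They reproduce the stages exactly, whatever the stiffness of $f$ or the number of steps.
2. We prove a matching lower bound for offline whole-step schedules and every memory budget. It covers nonlinear and discontinuous encodings, including those that mix different time steps.
3. We show that $\kappa=\lceil\ell/2\rceil$ for generic tableaux, and we characterize the extremes $\kappa=\ell$ and $\kappa=1$. The first occurs only for compositions of Euler steps. The second occurs at every order.
4. We implement first-order Runge–Kutta–Chebyshev (RKC) schemes with the usual damping so that a step is reversed exactly from one word and two bits per component, independently of $\ell$.

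## 2 Checkpointing problems for explicit schemes

### 2.1 Arithmetic and cost

We assume that the rows of $A=(a_{ij})$ are distinct and that $b_\ell\ne0$. Otherwise two stages can be merged or the last stage dropped. The numbering of the stages is fixed. Within one step we write $u=u_n$, $U_{\ell+1}=u_{n+1}$ and $a_{\ell+1,j}=b_j$. When the step matters we write $U_{n,i}$ and $K_{n,i}$.

Numbers are $B$-bit fixed-point words, which we identify with integers of magnitude less than $2^{B-1}$. The computed value of $hf$ is a deterministic map $F$ on integer vectors, and the computed step is
$$
K_i=F(U_i),\qquad U_i=u+\sum_{j<i}a_{ij}K_j+e_i,\qquad e_1=0,\quad \|e_i\|_\infty\le\rho. \tag{3}
$$
The rounding errors $e_i$ are determined from $u$ and the preceding slopes by a fixed rule. An *instance* consists of $f$, $\psi$ and $u_0$ for which no overflow occurs. Constants denoted by $c$ or $C$ depend only on the tableau and $\rho$.

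A *schedule* is a sequence of forward and backward steps, fixed in advance. It begins with the forward steps $0,\dots,m-1$ and contains the backward steps $m-1,\dots,0$ once each, in that order. Every other forward step is a *recomputation*. As in [7, 19], the cost is the number of recomputations.

### 2.2 Checkpointing with whole vectors

We first state the problem of [19] with the size of a stage checkpoint as a parameter.

**Problem 1.** There are $s$ units of storage. A solution checkpoint $u_n$ takes one unit and permits forward step $n$. A stage checkpoint can be written after forward step $n$, takes $k$ units, and permits backward step $n$. The first operation may use $u_0$, and any operation may use the results of an immediately preceding forward step, without storing them. In the variant SA, but not in the variant GEN, the stage checkpoint of step $n$ also provides $u_{n+1}$. Minimize the number of recomputations.

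We denote the minima over all schedules by $P^{\rm GEN}_k(m,s)$ and $P^{\rm SA}_k(m,s)$. CAMS produces schedules for $k=\ell$ and uses SA for stiffly accurate schemes. Our proofs do not depend on its recurrences.

### 2.3 Checkpointing with arbitrary encodings

We now remove all restrictions on the contents of memory.

**Problem 2.** An algorithm consists of a schedule and a deterministic program that is given $u_0$ and learns about $f$ only through calls.

- In forward step $n$ it must present $U_{n,1},\dots,U_{n,\ell}$, in that order.
- In backward step $n$ it must present $U_{n,\ell},\dots,U_{n,1}$, in that order.
- Each call returns $K_{n,i}$. A backward call also returns $\theta_i$.

The algorithm must be correct on every instance. Between steps it retains its position in the schedule, the adjoint variable, and $\mu$ further bits. Its computations are unrestricted. Minimize the number of recomputations.

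We denote this minimum by $P^*(m,\mu)$. One unit of Problem 1 corresponds to $NB$ bits.

## 3 Reduced stage checkpoints

### 3.1 An example

In the classical fourth-order scheme,
$$
U_2=u+\tfrac12K_1,\quad U_3=u+\tfrac12K_2,\quad U_4=u+K_3,\quad U_5=u+\tfrac16(K_1+2K_2+2K_3+K_4).
$$
When step $n$ is reversed, $U_5=u_{n+1}$ is known, because it was the last argument of the previous backward step. Suppose that we have stored only $U_4$ and $U_3$. The calls at these stages return $K_4$ and $K_3$, and in exact arithmetic
$$
U_2=3U_5-2U_3-K_3-\tfrac12K_4,\qquad U_1=U_4-K_3.
$$

If each sum in (3) is rounded once to the nearest integer, the second identity remains exact. The first has the defect $e_2+2e_3-3e_5$, whose components are at most $3$ in magnitude. The residue of $U_2$ modulo $8$ therefore determines $U_2$. The step is reversed exactly from $2B+3$ bits per component instead of $4B$.

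### 3.2 General tableaux

Regard $u,K_1,\dots,K_\ell$ as independent symbols, and regard the stages as the linear forms (1) in these symbols. List the forms in the order in which a backward step meets them:
$$
\mathcal L=(U_{\ell+1},\ U_\ell,K_\ell,\ U_{\ell-1},K_{\ell-1},\ \dots,\ U_1,K_1).
$$
Let $\mathcal L'$ be the same list with $u$ inserted after $U_{\ell+1}$. A member of a list is *dependent* if it lies in the span of the members before it, and *new* otherwise.

**Definition.** The numbers of new members among $U_1,\dots,U_\ell$ in $\mathcal L$ and $\mathcal L'$ are denoted by $\kappa$ and $\kappa'$, respectively.

**Lemma 1.** *Exactly $\kappa$ slopes are dependent in $\mathcal L$, and exactly $\kappa'+1$ slopes are dependent in $\mathcal L'$. Moreover, $\kappa\ge1$ and $\kappa'\in\{\kappa-1,\kappa\}$.*

*Proof.* The new members of either list form a basis of the $(\ell+1)$-dimensional space of forms. The form $U_{\ell+1}$ involves $K_\ell$, whereas $u$ and $U_\ell$ do not. Hence $U_\ell$ is new in $\mathcal L$, and the inserted $u$ is new in $\mathcal L'$. The lists thus have $\ell-\kappa$ and $\ell-1-\kappa'$ new slopes, which gives the two counts.

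A member that is dependent in $\mathcal L$ remains dependent in $\mathcal L'$. For the stages this gives $\kappa'\le\kappa$, and for the slopes it gives $\kappa\le\kappa'+1$. ∎

We say that the scheme has *kind GEN* if $\kappa'=\kappa$ and *kind SA* otherwise. Accordingly we set
$$
P(m,s)=\begin{cases}P^{\rm GEN}_\kappa(m,s),&\kappa'=\kappa,\\[2pt] P^{\rm SA}_\kappa(m,s),&\kappa'=\kappa-1.\end{cases} \tag{4}
$$
In the example, $U_4$ and $U_3$ are new in both lists, so $\kappa=\kappa'=2$.

For every dependent member of either list, fix a *relation* expressing it in the preceding members. Add the relation
$$
K_\ell=\Big(U_{\ell+1}-U_1-\sum_{j<\ell}b_jK_j\Big)\Big/b_\ell. \tag{5}
$$
On computed vectors, the defect of each relation is a fixed linear combination of the errors $e_i$. We can therefore choose an integer $Q$, depending only on the tableau and $\rho$, such that
$$
\text{every component of every defect is less than } Q/2 \text{ in magnitude.} \tag{6}
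$$

**Algorithm 1** (reduced checkpoint for $\mathcal L$ or $\mathcal L'$).

*Writing.* Store the new stages in full and the dependent stages modulo $Q$.

*Reversing.* Start from $u_{n+1}$, together with $u_n$ if the list is $\mathcal L'$. For $i=\ell,\dots,1$:

1. If $U_i$ is new, read it. Otherwise evaluate its relation and take the nearest integer vector with the stored residues.
2. Make the backward call at this vector and keep the returned slope.

**Lemma 2.** *Algorithm 1 presents exactly the stages computed in the forward step.*

*Proof.* Suppose that all members preceding $U_i$ have been recovered exactly. If $U_i$ is dependent, (6) places each of its components in a known open interval of length $Q$. Such an interval contains at most one integer with a given residue. So $U_i$ is recovered exactly, and the call returns the original $K_i=F(U_i)$. The claim follows by induction. ∎

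No error passes through $f$, so neither its Lipschitz constant nor the length of the integration enters the argument.

### 3.3 Schedules with reduced checkpoints

**Proposition 3.** *If $\mu\ge(s+2\ell+2)N(B+C)$ with $C=\ell\lceil\log_2Q\rceil$, then $P^*(m,\mu)\le P(m,s)$.*

*Proof.* Take a schedule that attains $P(m,s)$. Reserve $\ell+1$ vectors for the results of the latest forward step.

For kind GEN, use the checkpoint for $\mathcal L$ wherever the schedule stores stages. Keep one more vector, which holds $u_m$ at first and $U_{n,1}=u_n$ after backward step $n$. It supplies the input of Algorithm 1 for the next backward step.

For kind SA, store $u_{n+1}$ together with the checkpoint for $\mathcal L'$. This again takes $\kappa'+1=\kappa$ full vectors, and it provides the solution that the SA variant requires. Reversing step $n$ now needs $u_n$, so we delay each backward step. When the schedule calls for backward step $n$, put its checkpoint in a buffer. When it calls for backward step $n-1$, the data of that step are available and include $u_n$. We then reverse step $n$ and refill the buffer. Step $0$ is reversed last, from a retained copy of $u_0$. No forward step has been added.

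The extra storage is at most $\ell+2+\kappa\le2\ell+2$ vectors. The residues add at most $CN$ bits to each stage checkpoint. ∎

The same construction applies to any feasible schedule. In particular, CAMS can be used unchanged as the scheduler, with $\kappa$ passed as the number of stages.

## 4 Optimality among all encodings

We first express the storage needs of a schedule in terms of its future operations. We then show that no encoding can avoid these needs.

### 4.1 The load of a schedule

Fix a moment between two operations. A step is *live* if its backward step is still to come. Let the live steps be $0,\dots,n^*$, and let $t(n)$ be the position of the next operation on step $n$.

- A live step has *type B* if that operation is its backward step, and *type F* otherwise.
- An index $1\le n\le n^*$ is a *descent* if $t(n)<t(n-1)$. The index $0$ is not a descent.
- A step $n$ of type F is a *restart* if $n=0$ or $n$ is a descent.

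Backward step $n+1$ precedes backward step $n$. Hence
$$
\text{if } n<n^* \text{ has type B, then } n+1 \text{ is a descent.} \tag{7}
$$

The *load* at this moment is $\kappa$ times the number of steps of type B, plus the number of restarts. For kind SA we omit those restarts $n$ for which step $n-1$ has type B.

**Lemma 4.** *A schedule whose load never exceeds $s$ has at least $P(m,s)$ recomputations.*

*Proof.* Delete any forward step that follows the corresponding backward step. This changes neither the types nor the descents. We execute the remaining schedule in Problem 1, holding exactly the stage and solution checkpoints counted in the load. Initially the only such item is $u_0$.

If the next operation is a backward step, that step has type B and its checkpoint is present. Nothing new is required afterwards.

If the next operation is forward step $n$, then $n$ is a restart. So $u_n$ is present, either on its own or, for kind SA, in the checkpoint of step $n-1$. The operation changes only $t(n)$. The only items that can become newly required are $u_{n+1}$ and the stage checkpoint of step $n$, and both have just been computed. ∎

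### 4.2 A lower bound on the number of bits

**Lemma 5.** *There is a constant $C$ with the following property. Let $N>\ell$ and $B>\log_2m+C$. If the schedule of an algorithm for Problem 2 has load $\Lambda$ at some moment, then*
$$
\mu\ge(\Lambda-\kappa-1)(N-\ell)(B-\log_2m-C).
$$

*Proof.* We mark some slopes, let them vary independently, and show that the memory at the given moment determines them.

*Marking slopes.* For each live step $n<n^*$, mark

- (a) the slope $K_{n,\ell}$, if $n$ has type F and $n+1$ is a descent;
- (b) the $\kappa$ slopes dependent in $\mathcal L$, if $n$ has type B and is a descent;
- (c) the $\kappa'+1$ slopes dependent in $\mathcal L'$, if $n$ has type B and is not a descent.

We claim that the number $d$ of marks is at least $\Lambda-\kappa-1$. Remove from the load the restart at $0$ and the stage checkpoint of $n^*$, if they occur. This removes at most $\kappa+1$. By Lemma 1, each remaining step of type B has at least $\kappa$ marks. Each restart $n$ preceded by a step of type F is matched with the mark on $K_{n-1,\ell}$. This proves the claim for kind SA.

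For kind GEN there remain the restarts $n$ preceded by a maximal run $a,\dots,n-1$ of steps of type B. If $a$ is not a descent, step $a$ has $\kappa'+1=\kappa+1$ marks, of which one is unused. If $a$ is a descent, then step $a-1$ has type F and $K_{a-1,\ell}$ is marked. This mark is unused because $a$ is not a restart. Different runs supply different marks, so the claim follows.

*Constructing instances.* Let $u_0=0$, and let $\Delta$ be a positive integer. We prescribe all slopes. The first $\ell$ components of $K_{n,i}$ are zero, except that component $i$ equals $\Delta$. In an unmarked slope the other $N-\ell$ components are zero. In a marked slope they are arbitrary multiples of $Q$ in $[0,\Delta]$. This gives at least
$$
(\Delta/Q)^{d(N-\ell)} \tag{8}
$$
choices, each of which determines all stages through (3). All entries are bounded by $C_1m\Delta$ for a constant $C_1$. Taking $\Delta=\lfloor 2^{B-2}/(C_1m)\rfloor$ prevents overflow. The hypothesis on $B$ makes $\Delta$ larger than any required constant.

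We check that each choice comes from a function $f$. Since $a_{i\ell}=0$ for $i\le\ell$, component $\ell$ of $U_{n,i}$ is within $\rho$ of that of $u_n$. This component of $u_n$ changes by $b_\ell\Delta$ in every step, up to an error $\rho$. Stages of different steps are therefore at least $|b_\ell|\Delta-3\rho$ apart in the maximum norm. Stages $i\ne i'$ of the same step are at least $\Delta\max_j|a_{ij}-a_{i'j}|-2\rho$ apart.

All stages of one trajectory are thus separated by $c\Delta$ for some $c>0$. A sum of bump functions with disjoint supports gives a smooth map $hf$ that equals $K_{n,i}$ near $U_{n,i}$. Its Jacobian vanishes at the stages. We fix a linear $\psi$, so that all $\theta_i$ vanish and the adjoint variable is the same in all these instances.

*Recovering the marked slopes.* Suppose that two of the instances give the same memory at the chosen moment. We show by induction that all later calls have the same arguments and answers in both. If all earlier answers agree, the next argument agrees, because the program is deterministic. The answer then agrees if the slope is unmarked or has already been returned since the chosen moment. It remains to consider a marked slope of step $n$ during the operation at $t(n)$.

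Once the operation at any $t(n')$ is complete, the instances agree on $U_{n',1}=u_{n'}$ and on all slopes of that step. By (3) they also agree on $u_{n'+1}$. Consequently, at the start of the operation at $t(n)$, they agree on

- $u_{n+1}$, if $n+1$ is a descent;
- $u_n$, if $n$ is not a descent.

In case (a), they therefore agree on the whole right-hand side of (5) when $K_{n,\ell}$ is requested. In cases (b) and (c), they agree on $u_{n+1}$ by (7), and in case (c) also on $u_n$. They thus agree on every member of the appropriate list that precedes the marked slope.

In each case, (6) shows that the two values of the slope differ by less than $Q$ in every component. They are congruent modulo $Q$, so they are equal. This completes the induction.

Every marked slope is eventually requested, so the two instances coincide. Hence $2^\mu$ is at least (8). The lemma follows from $\log_2(\Delta/Q)\ge B-\log_2m-C$. ∎

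### 4.3 The optimal number of recomputations

**Theorem 6.** *Consider an explicit RK scheme in the model of Section 2, and define $P$ by (4). There is a constant $C$ such that the following hold for all $m$, $s$, $N>\ell$ and $B>\log_2m+C$.*

1. *If $\mu\ge(s+2\ell+2)N(B+C)$, then $P^*(m,\mu)\le P(m,s)$.*
2. *If $\mu\le s(N-\ell)(B-\log_2m-C)$, then $P^*(m,\mu)\ge P(m,s+\kappa+1)$.*

*Proof.* The first part is Proposition 3. In the second part, Lemma 5 bounds the load at every moment by $s+\kappa+1$, and Lemma 4 applies. ∎

The next result measures the room for improvement over full stage checkpoints.

**Corollary 7.** *In the same setting:*

1. *The least memory that permits no recomputation is $(1+o(1))\kappa mNB$ bits as $m$, $N$ and $B/\log m$ tend to infinity.*
2. *For $s=\kappa(m-1)$ we have $P(m,s)=0$, while every schedule with $\ell$-unit stage checkpoints makes at least $(1-\kappa/\ell)(m-1)$ recomputations.*
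3. *For $\ell\ge2$ and every $s$, we have $P^{\rm GEN}_\ell(m,s)\le P(m,s)+m$.*

*Proof.* In either variant of Problem 1, at most $s/k$ stage checkpoints are held when the last step of the forward sweep is taken. Every other earlier step must be recomputed. The cost is therefore at least $m-1-s/k$, and it is zero when $s\ge k(m-1)$. This proves part 2 and, with Theorem 6, part 1.

For part 3, replace the stage checkpoint of step $n$ by $u_n$, and recompute that step just before reversing it. For kind SA, store $u_{n+1}$ as well. There is room for both, because $U_\ell$ is new in $\mathcal L'$ when $\ell\ge2$, so that $\kappa=\kappa'+1\ge2$. ∎

Up to the changes of budget in Theorem 6, encoding can thus reduce the total number of forward steps by at most a factor of two. Part 2 approaches this factor when $m$ and $\ell/\kappa$ are large.

**Remark 1 (backward calls without slopes).** A hand-coded Jacobian product need not return $f$. To cover this case, move all slopes to the end of both lists. The proofs are unchanged, except that in Lemma 5 the marked slopes of a step of type B are shown to agree after its last call. The invariant becomes $r=\operatorname{rank}[\mathbf 1\ A]$, and the kind is always SA because $U_1=u$. If all $a_{i+1,i}$ are nonzero, then $r=\ell$. In that case no encoding improves on the checkpoint size of [19], although SA schedules become available to explicit schemes.

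**Remark 2 (inexact stages).** Suppose that arguments may be wrong by $E\ge1$ units in the last place. In Lemma 5, equal arguments then imply stages that differ by at most $2E$, and the relations bound the difference of two marked slopes by $O(E)$. Replace the spacing $Q$ by a sufficiently large multiple of $E$. The lower bound then holds with $\log_2(mE)$ in place of $\log_2m$. In the worst case, lossy compression saves essentially only the digits that it discards.

## 5 Checkpoint sizes of particular schemes

### 5.1 Generic and extreme tableaux

**Proposition 8.** *Let $q=\lceil\ell/2\rceil$. If the square matrix with rows $(1,a_{i1},\dots,a_{iq})$, $\ell-q<i\le\ell+1$, is nonsingular, then $\kappa=q$. This holds outside a proper algebraic subset of the explicit tableaux.*

*Proof.* The first $\ell+1$ members of $\mathcal L$ are $U_{\ell-q+1},\dots,U_{\ell+1}$ and $K_{q+1},\dots,K_\ell$. They are independent exactly when the matrix is nonsingular, and all later members are then dependent.

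The determinant is a polynomial in the coefficients. It is nonzero for Euler's method. For $\ell\ge2$ it is nonzero when $U_{\ell-q+j}=u+K_j$ for $1\le j\le q$ and $U_{\ell+1}=u+K_\ell$. ∎

**Proposition 9.** *We have $\kappa=\ell$ if and only if $U_{i+1}=U_i+\gamma_iK_i$ for $1\le i\le\ell$ and some nonzero $\gamma_i$. Every scheme of order at least two has $\kappa\le\ell-1$, and this bound is attained for every $\ell\ge2$.*

*Proof.* Let $\kappa=\ell$. Then $U_1,\dots,U_{\ell+1}$ form a basis, and every slope is dependent by Lemma 1. Downward induction gives $K_i\in\operatorname{span}(U_i,\dots,U_{\ell+1})$. Comparing dimensions also gives
$$
\operatorname{span}(U_1,\dots,U_{i+1})=\operatorname{span}(u,K_1,\dots,K_i).
$$
Hence $K_i\in\operatorname{span}(U_i,U_{i+1})$, and comparison of the coefficients of $u$ yields the stated form. Conversely, that form makes every slope dependent. Second order would require $\sum\gamma_i=1$ and $\sum_{i<j}\gamma_i\gamma_j=1/2$, and hence $\sum\gamma_i^2=0$, which is impossible.

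For sharpness, take the second-order strong stability preserving scheme with $a_{ij}=1/(\ell-1)$ for $j<i\le\ell$ and $b_j=1/\ell$. It satisfies $\ell U_{\ell+1}=u+(\ell-1)U_\ell+K_\ell$. For $2\le i<\ell$, the members preceding $U_i$ lie in $\operatorname{span}(u,U_{i+1},K_{i+1},\dots,K_\ell)$. Every form in this space has equal coefficients of $K_1$ and $K_i$, whereas $U_i$ does not. Thus $U_2,\dots,U_\ell$ are new. ∎

**Proposition 10.** *We have $\kappa=1$ if and only if*
$$
U_2-U_1=\beta_1K_1,\qquad U_{i+1}-U_i=\nu_i(U_i-U_{i-1})+\beta_iK_i\quad(2\le i\le\ell), \tag{9}
$$
*with all $\nu_i\neq0$. Such schemes exist of every order.*

*Proof.* Solving (9) for $U_{i-1}$ shows that $U_\ell$ is the only new stage.

Conversely, let $\kappa=1$. By downward induction, $U_j\in\operatorname{span}(U_{\ell+1},U_\ell,K_{j+1},\dots,K_\ell)$ for all $j$. Fix $2\le i\le\ell$ and substitute $K_i=\dots=K_\ell=0$. The forms $U_{i-1},U_i,U_{i+1}$ then span at most two dimensions. The first two are unaffected, and they are independent because they are distinct and have the same coefficient $1$ of $u$. The third loses only a multiple of $K_i$. This gives (9). If $\nu_i=0$, then $U_{i+1},\dots,U_{\ell+1}$ lie in $U_i+\operatorname{span}(K_i,\dots,K_\ell)$, so $U_{i-1}$ would be a second new stage.

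For the last assertion we double the variables, as in extended phase space methods [14]. Apply a splitting method of order $p$ [18] to $\dot y=f(z)$, $\dot z=f(y)$, starting from $y=z=u$. Both components approximate the solution to order $p$, and each partial flow is an Euler update. After merging consecutive updates of the same variable and dropping those with zero coefficient, we obtain $U_{i+1}=U_{i-1}+\beta_iK_i$. This is (9) with $\nu_i=-1$. ∎

Williamson's low-storage schemes [16] have the form $D_i=\sigma_iD_{i-1}+K_i$, $U_{i+1}=U_i+\beta_iD_i$, with $D_0=0$. If all $\beta_i$ and $\sigma_2,\dots,\sigma_\ell$ are nonzero, they satisfy (9) with $\nu_i=\sigma_i\beta_i/\beta_{i-1}$. Table 1 collects some values.

**Table 1.** Vectors per stage checkpoint.

| Scheme | Full checkpoint | $\kappa$ |
|---|---|---|
| Classical fourth order | 4 | 2 |
| Dormand–Prince, fifth order [4] | 6 | 3 |
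| Carpenter–Kennedy, fourth order, Williamson form [2] | 5 | 1 |
| Midpoint extrapolation of even order $p\ge4$ [3] | $p^2/4+1$ | $\le p-1$ |
| First-order RKC [9] | $\ell$ | 1 |
| Second-order RKC [15] | $\ell$ | $\le3$ |
| Second-order scheme of Proposition 9 | $\ell$ | $\ell-1$ |

For Dormand–Prince, without its seventh stage of weight zero, the determinant in Proposition 8 has magnitude about $7.13\times10^{-3}$.

Midpoint extrapolation uses $p/2$ leapfrog chains with $2,4,\dots,p$ substeps. Only the last two stages of each chain can be new, and the shortest chain has just one stage of its own.

The second-order RKC recurrence is (9) with additional terms in $u$ and $K_1$. If these two forms are inserted at the front of $\mathcal L$, at most one stage is new. Each insertion makes at most one new member dependent, so $\kappa\le3$.

### 5.2 Exact reversal with many stages

Algorithm 1 stores residues for every dependent stage, which matters when $\ell$ is large. For schemes of the form (9), a suitable rounding rule makes them unnecessary. Let $\pi_1=1$ and $\pi_i=\nu_2\cdots\nu_i$, and let $[\cdot]$ denote rounding to the nearest integer. Following the idea of [10], compute
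$$
D_0=0,\qquad D_i=D_{i-1}+[\beta_iK_i/\pi_i],\qquad U_{i+1}=U_i+[\pi_iD_i]. \tag{10}
$$

The first-order RKC scheme with damping $\eta$ is (9) with $\nu_i=T_{i-2}/T_i$. Here $T_i$ is the Chebyshev polynomial of degree $i$ evaluated at $1+\eta/\ell^2$. The usual choice is $\eta=0.05$.

**Proposition 11.** *Implement the first-order RKC scheme with $0\le\eta\le1/3$ by (10). For every $\ell$ and every instance, the computed stages satisfy (9) to within $3/2$ units in the last place. A backward step that receives the slopes recovers the stages exactly from $u_{n+1}$ and a checkpoint of $B+2$ bits per component. The recovery uses a number of work vectors independent of $\ell$.*

*Proof.* Store $D_\ell$. Given $U_{i+1}$ and $D_i$, subtract $[\pi_iD_i]$ to obtain $U_i$. The call at $U_i$ returns $K_i$, and subtracting $[\beta_iK_i/\pi_i]$ from $D_i$ gives $D_{i-1}$. Both subtractions are exact.

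The $T_i$ are nondecreasing in $i$ and satisfy
$$
1\le T_i\le\cosh\big(\ell\operatorname{arccosh}(1+\eta/\ell^2)\big)\le\cosh\sqrt{2\eta}<\sqrt2 .
$$
Hence $0<\nu_i\le1$, and $\pi_i=T_1/(T_{i-1}T_i)$ lies in $(1/2,1]$. Eliminating $D_i$ and $D_{i-1}$ from (10) leaves a defect in (9) of at most $(1+\nu_i+\pi_i)/2\le3/2$, where we set $\nu_1=0$. Finally,
$$
\pi_i\|D_i\|_\infty\le\|U_{i+1}-U_i\|_\infty+\tfrac12<2^B,
$$
so the components of $D_i$ fit in $B+2$ bits. ∎

## 6 Conclusion

When backward calls return the right-hand side, the storage needed to reverse an explicit RK step is governed by $\kappa$ rather than by the number of stages. A subset of the stages and some low-order bits attain this size with no change in the gradient. Theorem 6 shows that arbitrary encodings give nothing further, apart from lower-order changes in the budget. Relative to the checkpoints of CAMS, the reduction is about a factor of two for generic tableaux and is unbounded for RKC schemes.

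These are theoretical results, and we have not measured running times. The size bounds are proved for fixed-point arithmetic. In floating-point arithmetic, cancellation may increase the number of correction bits. The lower bound is a worst-case statement about a black-box $f$ and schedules that recompute whole steps. Implicit schemes and recomputation of parts of a step are not covered.
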